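# A SHORT PROOF OF STONE'S CONSISTENCY THEOREMS

Claude

*Autonomous unpublished manuscript*

Given an i.i.d. sample from the distribution of $(X,Y)$, with $X$ in $\mathbb R^d$ and $Y$ real, one may estimate $E(Y\mid X)$ by $\sum_i W_{ni}(X)Y_i$, where the weights depend only on $X,X_1,\dots,X_n$. Stone (1977) gave conditions on the weights that ensure convergence in $L^r$ whenever $r\ge1$ and $E|Y|^r<\infty$. He showed that for probability weights they are also necessary. He then verified them for monotone nearest neighbor weights whose largest value tends to zero and whose mass concentrates on the first $o(n)$ neighbors. Short proofs of both theorems are given here under the original hypotheses. These allow signed weights in the first theorem, and distance ties and regular data-dependent scales in the second. Sufficiency is reduced to one identity for bounded variables. The covering of $\mathbb R^d$ by cones is replaced by the integration of one pointwise inequality, which also disposes of ties.

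*Key words and phrases.* Regression function, Stone's theorem, Stone's lemma, nearest neighbor rules, universal consistency, packing.

**1. Introduction.** Throughout, $X,X_1,X_2,\dots$ are i.i.d. random points of $\mathbb R^d$ with an arbitrary distribution $\mu$. As in Stone (1977), the probability space also carries independent standard normal variables $\xi,\xi_1,\xi_2,\dots$ that are independent of these points. A *weight function* $W_n$ consists of real Borel functions
$$W_{ni}(X)=W_{ni}(X,X_1,\dots,X_n),\qquad 1\le i\le n.$$
They are *probability weights* if they are nonnegative and add up to one. Call $\{W_n\}$ *consistent* if
$$E\Big|\sum_i W_{ni}(X)Y_i-E(Y\mid X)\Big|^r\to0$$
for all $1\le r<\infty$ and all i.i.d. sequences $(X,Y),(X_1,Y_1),\dots$ with $Y$ real and $E|Y|^r<\infty$.

Two results go by the name of Stone's theorem. One is a criterion for consistency, with a partial converse. The other says that suitable nearest neighbor weights meet the criterion for every $\mu$. They are Theorems 1 and 2 of Stone (1977), and they are stated under the same numbers in Sections 2 and 3.

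Two changes shorten the proofs. First, the response is approximated before it is split into signal and noise. It is then enough to treat a bounded Lipschitz signal with bounded noise, for all $r$ at once.

The second change concerns the total weight that a point can receive as a neighbor of the other points. Each of those points is represented by a small ball around its direction. These balls may overlap, but the total weight of the balls through any one point is at most 1. Integration then gives the required bound, which is $3^d$ for the Euclidean metric. No covering is constructed, no angles are estimated, and no differentiation theorem is used.

Section 4 compares the argument with earlier ones, and Sections 5 and 6 contain the proofs. Beyond elementary probability and integration, they use the strong law of large numbers and one standard fact: for a Borel probability measure $\mu$ on $\mathbb R^d$ and $1\le r<\infty$, the bounded Lipschitz functions are dense in $L^r(\mu)$.

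**2. Consistent sequences of weights.** The criterion involves five conditions. The first two require constants $C,D\ge1$ such that, for all $n$ and all Borel functions $f\ge0$,
$$E\sum_i|W_{ni}(X)|f(X_i)\le C\,Ef(X),\tag{1}$$
$$\sum_i|W_{ni}(X)|\le D\quad\text{almost surely.}\tag{2}$$
The other three are limits in probability:
$$\sum_i|W_{ni}(X)|\,I_{\{\|X_i-X\|>\delta\}}\to0\quad\text{for each }\delta>0,\tag{3}$$
$$\sum_iW_{ni}(X)\to1,\tag{4}$$
$$\max_i|W_{ni}(X)|\to0.\tag{5}$$

THEOREM 1 (Stone). *Weights that satisfy* (1)–(5) *are consistent. In the other direction, consistent weights satisfy* (4) *and* (5). *Consistent nonnegative weights also satisfy* (3), *and they satisfy* (1) *provided that they satisfy* (2).

Probability weights always satisfy (2) and (4), which gives the following.

COROLLARY 1. *For probability weights, consistency is equivalent to* (1), (3) *and* (5) *together.*

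**3. Nearest neighbor weights.** A *scale* is a family of nonnegative Borel functions $s_{nj}=s_{nj}(X,X_1,\dots,X_n)$, $1\le j\le d$. It determines the pseudometric
$$\rho_n(u,v)=\Big(\sum_{j:\,s_{nj}>0}(u_j-v_j)^2/s_{nj}^2\Big)^{1/2}.\tag{6}$$
Write $s^i_{nj}$ and $\rho^i_n$ for the scale and pseudometric computed after $X$ and $X_i$ have changed places. Call a coordinate *nondegenerate* if that coordinate of $X$ is not almost surely constant. A sequence of scales is *regular* if it has two properties.

(a) For nondegenerate $j$ and $l$, $P(s_{nj}>0)\to1$ and $s_{nj}/s_{nl}$ is bounded in probability as $n\to\infty$.

(b) There are constants $0<a\le b$ such that, for all $n$ and $i\le n$,
$$a\,s^i_{nj}\le s_{nj}\le b\,s^i_{nj}\tag{7}$$
for every coordinate $j$ in which $X_1,\dots,X_n$ do not all agree.

The Euclidean metric is the case $s_{nj}\equiv1$, with $a=b=1$.

Take numbers $c_{n1}\ge\dots\ge c_{nn}\ge0$ with sum one, and rank the sample points by their $\rho_n$-distance from $X$. Sample points are always counted with multiplicity. If $X_i$ belongs to a group of $\lambda$ equidistant points that occupy the ranks $\nu,\dots,\nu+\lambda-1$, put
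$$W_{ni}(X)=(c_{n\nu}+\dots+c_{n,\nu+\lambda-1})/\lambda.\tag{8}$$
These are probability weights.

THEOREM 2 (Stone). *Assume that the scales are regular, that $c_{n1}\to0$, and that $\sum_{k>\alpha n}c_{nk}\to0$ for each $\alpha>0$. Then the weights* (8) *are consistent.*

COROLLARY 2. *Assume that the scales are regular, $k_n\to\infty$ and $k_n/n\to0$. Let $c_{nk}$ vanish for $k>k_n$, and for $k\le k_n$ let it be constant, or proportional to $k_n-k+1$, or proportional to $k_n^2-(k-1)^2$. Then the weights* (8) *are consistent.*

Indeed, $c_{n1}\le2/k_n$ in each of the three cases.

**4. Related work.** Stone (1977) derives the two theorems from eleven propositions, his Propositions 1–3 and 5–12. The simplest later proofs known to the present writer are those in Devroye, Györfi and Lugosi (1996) and Collins, Kumari and Pestov (2020) for classification, Györfi, Kohler, Krzyżak and Walk (2002) for $r=2$, and Biau and Devroye (2015) for general $r$. Their basic nearest neighbor theorems concern a fixed metric, with ties excluded or broken rather than averaged. Hatko (2015) allows certain random norms that are independent of the sample. For a recent account of the standard method, see Györfi, Pestov, Walk and Weiss (2026).

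The usual proofs of the criterion split $Y$ into regression function and noise and run a limiting argument for each. Stone's also needs a limit theorem for the squared weights, applied to the conditional variance, and a reduction of general $r$ to $r=2$. In Section 5, sufficiency takes one use of (1) and one passage to a closure, and the conditional variance function never appears. The ingredients (truncation, continuous approximation and orthogonality) are Stone's, so the gain here comes from their order. The scheme of a closed subspace and a dense class is borrowed from the proof of the mean ergodic theorem by Riesz (1938). In the converse, the normal responses and the series $\sum f_k$ are also Stone's.

The proofs cited above obtain (1) for Euclidean nearest neighbors in three steps. They cover the space by finitely many narrow cones, prove a distance inequality within a cone, and count cone by cone. For the weights (8), Stone needs a further calculation to combine the cones with the sample points equal to $X$, and then a reduction for coinciding coordinates. Proposition 4 below has no covering step and needs neither supplement. Its distance inequality is one application of the triangle inequality. It keeps two ideas of Stone's: exchanging $X$ with $X_i$, and ordering points of similar direction by length.

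The geometric tools are classical. The volume comparison that yields $3^d$ for disjoint balls is in Hadwiger (1957). Radial projection in normed spaces is used, for example, by Füredi and Loeb (1994). Packing bounds for nearest neighbor graphs appear in Miller, Teng, Thurston and Vavasis (1997). What is offered here is the weighted inequality (13), which handles all monotone rank weights, ties and varying scales together. Proposition 3 is a form of the observation of Cover and Hart (1967) that near neighbors approach $X$.

Another route to nearest neighbor consistency goes through the Lebesgue–Besicovitch differentiation theorem, whose proof then contains the geometry. See Devroye (1981), and Cérou and Guyader (2006) with the correction reported by Pestov (2026). The last paper characterizes the complete separable metric spaces in which the $k$-nearest neighbor classifier is universally consistent. It shows in particular that some geometric input is unavoidable.

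**5. Proof of Theorem 1.** Abbreviate $W_{ni}(X)$ to $W_i$. Fix an i.i.d. sequence $(X,Y),(X_1,Y_1),\dots$ and $1\le r<\infty$. Let $\mathscr L$ be the space of variables $V=g(X,Y)$, with $g$ Borel, such that $\|V\|_r=(E|V|^r)^{1/r}<\infty$. For $V\in\mathscr L$ put $V_i=g(X_i,Y_i)$ and
$$R_nV=\sum_iW_iV_i-E(V\mid X).$$
The error $R_nV$ is linear in $V$. Given $X,X_1,\dots,X_n$, the weights are constants and the $V_i$ are independent, each with its conditional distribution given $X_i$.

PROPOSITION 1. *Under* (1) *and* (2), $\|R_nV\|_r\le(CD+1)\|V\|_r$ *for all $n$ and all $V\in\mathscr L$.*

PROOF. Use Hölder's inequality and (2), and then (1) with $f(x)=E(|V|^r\mid X=x)$:
$$E\Big|\sum_iW_iV_i\Big|^r\le D^{r-1}E\sum_i|W_i||V_i|^r\le CD^{r-1}E|V|^r.\tag{9}$$
Since $CD^{r-1}\le(CD)^r$ and $\|E(V\mid X)\|_r\le\|V\|_r$, the bound follows. ∎

PROPOSITION 2. *Assume* (2)–(5). *Let $V=h(X)+Z$, where $h$ is bounded and Lipschitz, $Z\in\mathscr L$ is bounded, and $E(Z\mid X)=0$. Then $\|R_nV\|_r\to0$.*

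PROOF. By (2), the variables $R_nV$ are uniformly bounded. So it suffices to show that each term on the right of
$$R_nV=\sum_iW_i\big(h(X_i)-h(X)\big)+\Big(\sum_iW_i-1\Big)h(X)+\sum_iW_iZ_i\tag{10}$$
tends to zero in probability. If $L$ is a Lipschitz constant of $h$, then for every $\delta>0$ the first term has absolute value at most
$$DL\delta+2\|h\|_\infty\sum_i|W_i|I_{\{\|X_i-X\|>\delta\}}.$$
It therefore tends to zero by (3). The second term tends to zero by (4). The third has second moment
$$E\sum_iW_i^2Z_i^2\le D\|Z\|_\infty^2\,E\max_i|W_i|,$$
which tends to zero by (5) and bounded convergence. ∎

PROOF OF THEOREM 1. Assume (1)–(5). By Proposition 1, the set of $V$ with $\|R_nV\|_r\to0$ is closed in $\mathscr L$. It contains the variables of Proposition 2. These approximate every bounded $V$: take $Z=V-E(V\mid X)$, and choose $h(X)$ close to $E(V\mid X)$ in $L^r$. Bounded variables are dense, so the set is all of $\mathscr L$. This proves consistency.

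Now assume consistency. The response $Y=1$ gives (4). The responses $Y=\xi$, $Y_i=\xi_i$ give
$$E\sum_iW_i^2=E\Big(\sum_iW_i\xi_i\Big)^2\to0,$$
and hence (5).

Suppose further that the weights are nonnegative. Partition $\mathbb R^d$ into countably many cubes of diameter at most $\delta$. Fix one of them, $Q$, and take $Y=I_{\{X\notin Q\}}$. On the event $\{X\in Q\}$, the sum in (3) is at most $\sum_iW_iY_i=R_nY$, which tends to zero in probability. Finitely many cubes carry $\mu$-mass arbitrarily close to one, so (3) follows.

Finally, suppose that (2) holds as well. For $f\ge0$ put $\Lambda f=\sup_nE\sum_iW_if(X_i)$. If $Ef(X)<\infty$, then $\Lambda f<\infty$: the $n$th term is at most $nD\,Ef(X)$, and the terms converge by consistency with $r=1$. If (1) failed for every $C$, there would be $f_k\ge0$ with $Ef_k(X)\le2^{-k}$ and $\Lambda f_k\ge k$. Then $f=\sum_kf_k$ would be integrable with $\Lambda f=\infty$, a contradiction. ∎

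REMARK. The definition of consistency includes $r=1$, as does formula (13) of Stone (1977). Only the necessity of (1) uses this case, and that assertion would be false without it. To see this, let $\mu$ be uniform on $[0,1]$. Take consistent probability weights and move a fraction $\varepsilon_n=(\log n)/n$ of every weight to the smallest $X_i$. The estimate changes by at most $2\varepsilon_nn^{1/r}\|Y\|_r$ in $L^r$, which tends to zero for every $r>1$. But for $f=I_{[0,1/n]}$, the left side of (1) is at least $\varepsilon_n/2$, while $Ef(X)=1/n$.

**6. Proof of Theorem 2.** In this section the scales are regular and the weights are given by (8). Since the $c_{nk}$ are nonincreasing in $k$, two rules hold.

(A) A sample point has weight at most $c_{nk}$ if at least $k-1$ others are strictly closer to the query.

(B) A sample point has weight at most $1/k$ if at least $k-1$ others are no farther from the query.

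In (A), the weight is an average of terms $c_{nm}$ with $m\ge k$. In (B), each of the other points has at least as much weight, and the total weight is one.

PROPOSITION 3. *If $\sum_{k>\alpha n}c_{nk}\to0$ for each $\alpha>0$, then* (3) *holds.*

PROOF. The degenerate coordinates of $X_i-X$ vanish almost surely and can be ignored. If all coordinates are degenerate, there is nothing to prove. Otherwise fix $\delta>0$ and $K\ge1$, and let $G_n$ be the event that $0<s_{nj}\le Ks_{nl}$ for all nondegenerate $j,l$.

Partition $\mathbb R^d$ into countably many cubes of diameter at most $\delta/K$. Let $N_n$ count the sample points in the cube that contains $X$. On $G_n$, these points are strictly $\rho_n$-closer to $X$ than any $X_i$ with $\|X_i-X\|>\delta$. Hence
$$\sum_iW_iI_{\{\|X_i-X\|>\delta\}}\le\sum_{k>N_n}c_{nk}+I_{G_n^c}.$$
Almost surely, the cube containing $X$ has positive $\mu$-mass, and $N_n/n$ converges to that mass by the strong law. So the sum on the right tends to zero almost surely. By (a), $\limsup_nP(G_n^c)$ is arbitrarily small when $K$ is large. ∎

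Now let
$$U_i=W_{ni}(X_i,X_1,\dots,X_{i-1},X,X_{i+1},\dots,X_n).$$
This is the weight that $X$ receives when it takes the place of $X_i$ in the sample and $X_i$ becomes the query.

PROPOSITION 4. $\sum_iU_i\le(1+2b/a)^d$.

PROOF. Fix the values of $X,X_1,\dots,X_n$. Let $J$ be the set of coordinates $j$ for which $s_{nj}>0$ and $X_1,\dots,X_n$ do not all agree. Let $u_i$ be the projection of $X_i-X$ on $\mathbb R^J$. By (7), the formulas $|v|^2=\sum_{j\in J}(v_j/s_{nj})^2$ and $|v|_i^2=\sum_{j\in J}(v_j/s^i_{nj})^2$ define norms on $\mathbb R^J$ with
$$a|v|\le|v|_i\le b|v|.\tag{11}$$
For $j\notin J$, either the sample points agree in coordinate $j$, or $s^i_{nj}=0$ by (7). Therefore
$$\rho^i_n(X_l,X_i)=|u_i-u_l|_i,\qquad\rho^i_n(X,X_i)\ge|u_i|_i.\tag{12}$$

Write $u_i=t_ie_i$ with $t_i=|u_i|$, taking $e_i=0$ if $u_i=0$. In the norm $|\cdot|$, let $B_i$ be the open ball with center $e_i$ and radius $\theta=a/(2b)$. The claim is that
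$$\sum_iU_i\,I_{B_i}(z)\le1\qquad\text{for every }z\in\mathbb R^J.\tag{13}$$

Fix $z$ and let $S=\{i:z\in B_i\}$. For $i,l\in S$ we have $|e_i-e_l|<a/b\le1$. So the vectors $u_i$, $i\in S$, are either all zero or all nonzero.

If they are all zero, then (12) and (B) give $U_i\le1/\#(S)$ for each $i\in S$, and (13) holds.

If they are all nonzero, take $i,l\in S$ with $t_l\le t_i$. By (11), $|e_i-e_l|_i<a\le|e_i|_i$, and so
$$|u_i-u_l|_i\le(t_i-t_l)|e_i|_i+t_l|e_i-e_l|_i<t_i|e_i|_i=|u_i|_i.$$
By (12), $X_l$ is strictly $\rho_n^i$-closer to the query $X_i$ than $X$ is. List $S$ in order of nondecreasing $t_i$. By (A), the $k$th index in the list has $U_i\le c_{nk}$. Since $\sum_kc_{nk}=1$, (13) holds again.

Every $B_i$ lies in the ball of radius $1+\theta$ about the origin. Integrate (13) over that ball and divide by the volume of the unit ball. With $m=\#(J)\le d$, this gives
$$\theta^m\sum_iU_i\le(1+\theta)^m,$$
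which proves the proposition. (If $J$ is empty, $\mathbb R^J$ is a single point, and the last inequality is (13) itself.) ∎

PROOF OF THEOREM 2. Exchanging $X$ and $X_i$ does not change the joint distribution of $X,X_1,\dots,X_n$. So for Borel $f\ge0$, Proposition 4 gives
$$E\sum_iW_if(X_i)=E\Big(f(X)\sum_iU_i\Big)\le(1+2b/a)^d\,Ef(X).$$
This is (1). Proposition 3 gives (3), and $\max_iW_i\le c_{n1}\to0$ gives (5). Corollary 1 now applies. ∎
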